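# Three Copies Suffice: Replacing Adaptivity with Redundancy in Machine Assisted Record Selection

Claude

*Autonomous unpublished manuscript*

In Machine Assisted Record Selection (MARS), the processor pays only for the features that are still missing, and it can re-order a patient's reports after every observation. This article asks how many independent reports of each type a *fixed* order needs to be as cheap, up to a constant factor, as the best adaptive policy with one report of each type. The answer is three. With N features, the worst-case cost ratio is Θ(N) with one copy, Θ(log N) with two, and at most 16 with three. More generally, with ρ ≥ 1 times as many reports the ratio is Θ(1 + ∫₁ᴺ x^{1−ρ} dx), uniformly in N and ρ, so there is a sharp threshold at ρ = 2. The plain fixed-order greedy algorithm attains all the upper bounds. With unlimited copies, the largest possible gain from adaptivity is exactly 4. Three copies also suffice for every monotone submodular measure of progress. In contrast, no fixed number of copies suffices when reports are charged in full, as in stochastic set cover.

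CCS Concepts: • **Theory of computation → Approximation algorithms analysis;** • **Applied computing → Health informatics;**

Additional Key Words and Phrases: Record selection, adaptivity gap, min-sum set cover, resource augmentation

## 1 INTRODUCTION

Data entry systems have two ways of coping with unreliable sources. One is **adaptivity**: the system checks what is missing before choosing the next document. The other is **redundancy**: it collects several documents of the same kind and follows a written guideline. A guideline is easier to audit and to teach, so it is useful to know how much redundancy makes up for the lack of feedback.

The MARS framework of Shen, Qian, Huyuk, and van der Schaar [12] offers a setting for this question. It has a **fixed-order greedy** (**FOG**) algorithm and a **varying-order greedy** (**VOG**) algorithm, and its authors report that VOG is 3 to 4 times more efficient in cancer registry simulations. That comparison gives VOG two advantages. VOG changes the order of the reports, and it also stops paying for features that have been registered. A fixed order can skip registered features just as well. We let it do so, and study the value of re-ordering alone.

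The known guarantees for this kind of cost do not settle the matter. Fixed-order greedy is a 4-approximation to the best fixed order [7, 11, 13], and adaptive greedy is a 4-approximation to the best adaptive policy [10]. The two optima, however, can be a factor of order N apart. The cause is a cheap report that supplies almost every feature, after which only an adaptive policy knows which few features to pursue.

In this article, we determine how this gap closes as the fixed order receives more copies of each report. The per-feature costs are assumed to have product form, and Section 5 shows that some such assumption is needed. Table 1 summarizes the results.

**Table 1. Worst-Case Ratio to the Adaptive Optimum with ρ Times as Many Reports**

| Redundancy | Lower bound, best fixed order | Upper bound, FOG |
|---|---|---|
| ρ = 1 | N/7 | 36N |
| fixed ρ ∈ (1, 2) | Ω(N^{2−ρ}) | O(N^{2−ρ}) |
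| ρ = 2 | (1 + ln N)/7 | 36(1 + ln N) |
| ρ = 3 | 4, as N → ∞ | 16 |
| unlimited | 4, as N → ∞ | 4 |

Section 2 formulates the problem, and Section 3 gives the algorithm. Section 4 contains the performance analysis, including the submodular extension. Section 5 examines other cost models, Section 6 reviews earlier work, and Section 7 concludes.

## 2 SYSTEM DESCRIPTION AND PROBLEM FORMULATION

### 2.1 Probabilistic Model

There are $N$ features and $D$ report types. The **outcome** of a report of type $j$ is a random set $X_j\subseteq[N]$ of correctly extracted features. Its distribution is known, and we write $p_{i,j}=\mathbb P(i\in X_j)$. Different reports have independent outcomes. The features within one report are independent in [12] and in our lower bounds, but our upper bounds allow any correlation among them.

A **$k$-record** consists of $k$ independent reports of every type. The records of [12] have $k=1$. A copy may be another document of the same kind, or another reading when the randomness comes from extraction.

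### 2.2 Processing Cost

Looking for feature $i$ in a report of type $j$ has mean cost $\alpha_{i,j}=w_ic_j$, where $w_i,c_j>0$. Only missing features are looked for. Define

$$f(S)=\sum_{i\in S}w_i,\qquad Q=f([N]),\qquad r(S)=Q-f(S).$$

When the features in $S$ are registered, a report of type $j$ therefore costs $c_j\,r(S)$. We call this the **additive model**. In the **submodular model**, $f$ is any monotone submodular function with $f(\varnothing)=0$ and $Q>0$. We write $f(A\mid B)=f(A\cup B)-f(B)$.

It is convenient to use a clock that advances by $c_j$ during a report of type $j$. Let $S_\pi(t)$ be the union of the outcomes of the reports that policy $\pi$ has completed by time $t$. For a finite horizon $T>0$, the cost of $\pi$ is

$$J(\pi)=\int_0^T\mathbb E\,r(S_\pi(t))\,dt. \tag{1}$$

This adds up the charges $c_j\,r(S)$ until time $T$. A policy that runs out of reports keeps paying for what it lacks. That convention has no effect if $T\le k\sum_jc_j$, or if every feature is certain to appear in some report. In the latter case, a large $T$ gives the expected total cost of completing the registration.

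### 2.3 Problem Formulation

Fix integers $m\ge k\ge1$, and call $\rho=m/k$ the **redundancy**. Let $\mathrm{OPT}_k$ be the least cost of an adaptive policy on a $k$-record. Let $\mathrm{FIX}_m$ be the least cost of a fixed order on an $m$-record. We study

$$\gamma(N,k,m)=\sup\frac{\mathrm{FIX}_m}{\mathrm{OPT}_k},$$

where the supremum is over additive instances with $N$ features. The answer is expressed through

$$Z_\rho(N)=1+\int_1^Nx^{1-\rho}\,dx.$$

## 3 REPORT SELECTION ALGORITHM

Algorithm 1 is FOG applied to an $m$-record. For $m=1$ and unit weights, it produces the order of [12, Algorithm 1].

> **ALGORITHM 1: FOG with $m$ Copies**
>
> **Input:** Outcome distributions, $f$, $c$, and $m$.
> **Initialize:** An empty list.
> 1. **while** some type appears fewer than $m$ times in the list **do**
> 2. &emsp;Let $G$ be the random union of the outcomes of the listed reports;
> 3. &emsp;Among these types, append one maximizing $\mathbb Ef(X_j\mid G)/c_j$, with $X_j$ independent of $G$.
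> 4. **end while**
>
> **Output:** The list.

In the additive model, the score in step 3 is $\sum_iw_i\,\mathbb P(i\notin G)\,p_{i,j}/c_j$, so only the matrix $[p_{i,j}]$ is needed. The cost (1) of the output is denoted by $\mathrm{FOG}_m$.

A type is **exhausted** at time $t$ if FOG has completed all $m$ of its copies, and **open** otherwise. This classification is deterministic. We fix a deterministic optimal policy $\pi^*$ for $k$-records. Table 2 lists the remaining notation.

**Table 2. Table of Notations**

| Notation | Explanation |
|---|---|
| $G(t)$ | The features registered by FOG by time $t$. |
| $R(t)$ | $\mathbb E\,r(G(t))$, so that $\mathrm{FOG}_m=\int_0^TR$. |
| $g(t)$ | The largest value of $\mathbb Ef(X_j\mid G(t))/c_j$ over open types, or 0 if there are none. |
| $U(s)$ | $\mathbb E\,r(S_{\pi^*}(s))$, so that $\mathrm{OPT}_k=\int_0^TU$. |
| $q_i(t)$, $a_i(t)$ | $\mathbb P(i\notin G(t))$ and $q_i(t)^{1/\rho}$. |
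| $u_i(s)$ | $\mathbb P(i\notin S_{\pi^*}(s))$. |

## 4 PERFORMANCE ANALYSIS

We compare FOG at time $t$ with the optimal policy at earlier times $s$, and then integrate over $t$. One comparison time suffices when no type is exhausted. With limited copies, we combine a whole range of comparison times.

### 4.1 Preliminaries

Both lemmas of this subsection hold in the submodular model.

**Lemma 1.** *We have $\int_0^Tt\,g(t)\,dt\le\mathrm{FOG}_m$. Moreover, $\int_0^TF(\kappa t)\,dt\le\kappa^{-1}\int_0^TF(s)\,ds$ for $F\ge0$ and $0<\kappa\le1$.*

*Proof.* The report in progress at time $t$ has score $g(t)$. Hence $\bar R(t)=Q-\int_0^tg$ agrees with $R$ at time 0 and at all completion times, and $0\le\bar R\le R$ everywhere. Integration by parts gives

$$\int_0^Tt\,g(t)\,dt=\int_0^T\big(\bar R(t)-\bar R(T)\big)\,dt\le\mathrm{FOG}_m.$$

The second claim is a change of variables. □

Fix $t$, and hence the exhausted types. A **run** is an execution of $\pi^*$ on a $k$-record. For a run, define the following sets.

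- $H$ is the union of the outcomes of all its reports of exhausted types, whether examined or not.
- $O(s)$ is the union of the outcomes of its reports of open types that are completed by time $s$.
- $Y(s)=H\cup O(s)$.

Since $Y(s)\supseteq S_{\pi^*}(s)$, we have $\mathbb E\,r(Y(s))\le U(s)$.

**Lemma 2.** *Let $\phi$ be monotone submodular, and let $B$ be a random set independent of a run. Conditionally on the outcomes of the run's reports of exhausted types, the expectation of $\phi(O(s)\mid B)$ is at most*

$$s\max_{j\text{ open}}\frac{\mathbb E\,\phi(X_j\mid B)}{c_j},$$

*where an empty maximum is 0. In particular, a run independent of $G(t)$ satisfies*

$$\mathbb Ef(O(s)\mid G(t))\le s\,g(t). \tag{2}$$

*Proof.* For a report $e$ of open type, let $X_e$ be its outcome and $c_e$ its duration. Let $I_e$ indicate that it is completed by time $s$. Submodularity gives $\phi(O(s)\mid B)\le\sum_eI_e\,\phi(X_e\mid B)$. The indicator $I_e$ is determined by the run's other outcomes. It is therefore independent of $(X_e,B)$, also under the conditioning. Take expectations and use $\sum_eI_ec_e\le s$. □

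### 4.2 Upper Bounds for FOG

**Theorem 1.** *In the additive model, for all $m\ge k\ge1$,*

$$\mathrm{FOG}_m\le36\,Z_\rho(N)\,\mathrm{OPT}_k. \tag{3}$$

*If $\rho>2$, then also*

$$\mathrm{FOG}_m\le4\Big(\frac{\rho-1}{\rho-2}\Big)^2\mathrm{OPT}_k. \tag{4}$$

*Proof.* **Step 1: Two comparison inequalities.** Write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. We claim that, for all $s$ and $t$,

$$\sum_iw_i\,a_i(t)^\rho\,\big(a_i(t)-u_i(s)\big)^+\le s\,g(t), \tag{5}$$

$$w_i\,a_i(t)^{\rho-1}\big(a_i(t)-u_i(s)\big)^+\le s\,g(t)\quad\text{for every }i. \tag{6}$$

Take a run independent of $G(t)$, and omit the time arguments. Put

$$d_i=\mathbb P(i\notin H)=\prod_{j\text{ exhausted}}(1-p_{i,j})^k.$$

FOG has read $m$ copies of each exhausted type, so $q_i\le d_i^\rho$. That is, $a_i\le d_i$.

We have $u_i\ge\mathbb P(i\notin H\cup O)\ge d_i-\mathbb P(i\in O)$, and so $\mathbb P(i\in O)\ge(a_i-u_i)^+$. The left side of (2) equals $\sum_iw_iq_i\,\mathbb P(i\in O)$. This proves (5).

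Next, let $\lambda_i=\max_{j\text{ open}}p_{i,j}/c_j$. Lemma 2 with $\phi(S)=\mathbb 1\{i\in S\}$ and $B=\varnothing$ gives

$$u_i\ge d_i(1-s\lambda_i)^+\ge a_i(1-s\lambda_i).$$

Thus $(a_i-u_i)^+\le a_is\lambda_i$. Since $w_iq_i\lambda_i\le g$, we obtain (6).

**Step 2: A measure on scales.** Let $\nu$ be the measure on $(0,1]$ with density $b^{-2}$ and an additional unit atom at 1. Then $\nu([x,1])=1/x$. By Fubini's theorem, for $\theta>1$ and $x\in[0,1]$,

$$\int(x\wedge b)^\theta\,d\nu(b)=\int_0^x\theta y^{\theta-2}\,dy=\frac{\theta}{\theta-1}\,x^{\theta-1}. \tag{7}$$

Write $Z=Z_\rho(N)$. The substitution $x=1/b$ gives

$$\int_{[1/N,1]}b^{\rho-1}\,d\nu(b)=Z. \tag{8}$$

Below, $\kappa\in(0,1]$ is a parameter.

**Step 3: Proof of (3).** For $a,u\in[0,1]$ and $b\in(0,1]$, let $\bar a=a\wedge b$ and $\bar u=u\wedge b$. Using $(a-u)^+\ge(\bar a-\bar u)^+$ and $2\bar a\bar u\le\bar a^2+\bar u^2$, we find

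$$2a^\rho(a-u)^+\ge2\bar a^\rho(\bar a-\bar u)\ge\bar a^{\rho+1}-b^{\rho-1}\bar u^2.$$

Insert this in (5) with $s=\kappa b^{\rho-1}t$, and integrate over $t$. Lemma 1 gives

$$\sum_iw_i\int_0^T(a_i(t)\wedge b)^{\rho+1}dt\le2\kappa b^{\rho-1}\,\mathrm{FOG}_m+\frac1\kappa\sum_iw_i\int_0^T(u_i(s)\wedge b)^2\,ds.$$

Now integrate over $b\in[1/N,1]$ against $\nu$. If $a_i\ge1/N$, the range $b\in[a_i,1]$ alone contributes $a_i^{\rho+1}/a_i=q_i$ on the left. On the right, apply (8) and (7) with $\theta=2$. The result is

$$\sum_iw_i\int_0^Tq_i\,\mathbb 1\{a_i\ge1/N\}\,dt\le2\kappa Z\,\mathrm{FOG}_m+\frac2\kappa\,\mathrm{OPT}_k. \tag{9}$$

If $a_i<1/N$, then $q_i\le a_i^{\rho-1}(a_i-u_i)^++N^{1-\rho}u_i$. Apply (6) to each such feature with $s=\kappa N^{1-\rho}t$. Summing and integrating gives

$$\sum_iw_i\int_0^Tq_i\,\mathbb 1\{a_i<1/N\}\,dt\le\kappa N^{2-\rho}\,\mathrm{FOG}_m+\frac1\kappa\,\mathrm{OPT}_k. \tag{10}$$

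Note that $Z\ge1+(N-1)N^{1-\rho}\ge N^{2-\rho}$. Adding (9) and (10) therefore yields

$$\mathrm{FOG}_m\le3\kappa Z\,\mathrm{FOG}_m+3\,\mathrm{OPT}_k/\kappa.$$

The choice $\kappa=1/(6Z)$ proves (3).

**Step 4: Proof of (4).** Use instead the inequality

$$a^\rho(a-u)^+\ge a\,(a\wedge b)^\rho-b^\rho u.$$

Insert it in (5) with $s=\kappa b^{\rho/2}t$. Lemma 1 gives

$$\sum_iw_i\int_0^Ta_i\,(a_i\wedge b)^\rho\,dt\le b^{\rho/2}\big(\kappa\,\mathrm{FOG}_m+\mathrm{OPT}_k/\kappa\big).$$

Integrate over all $b\in(0,1]$ against $\nu$. Apply (7) with $\theta=\rho$ on the left, and with $\theta=\rho/2>1$ and $x=1$ on the right. This gives

$$\mathrm{FOG}_m\le\frac{\rho-1}{\rho-2}\big(\kappa\,\mathrm{FOG}_m+\mathrm{OPT}_k/\kappa\big).$$

The choice $\kappa=(\rho-2)/(2\rho-2)$ proves (4). □

VOG costs at least $\mathrm{OPT}_k$ on a $k$-record, so both bounds also hold against VOG.

### 4.3 Lower Bounds for Every Fixed Order

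**Theorem 2.** *For all $N\ge1$ and $m\ge k\ge1$,*

$$\gamma(N,k,m)\ge\max\Big\{\frac{Z_\rho(N)}7,\ \frac{4\ln N-12}{1+\ln N}\Big\}.$$

*This holds even when all feature indicators are independent and all costs $\alpha_{i,j}$ are equal.*

*Proof.* **The construction.** Choose parameters $\beta_n\in(0,1]$ and $\mu_n>0$ for $n\in[N]$. Set every weight to 1 and every duration to $\delta$. There are two kinds of report types.

- One *summary* type contains each feature $n$ independently with probability $1-\beta_n^{1/k}$.
- Each feature $n$ has $\lceil T/\delta\rceil$ *dedicated* types. Each contains $n$ with probability $1-e^{-\delta/\mu_n}$, and contains nothing else.

An adaptive policy can read its $k$ summaries and then pursue the missing features in decreasing order of index. For each one, it reads dedicated reports until the feature appears. These reports cannot run out before time $T$.

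Feature $l$ is missed by the summaries with probability $\beta_l$. Its search then lasts at most $\delta/(1-e^{-\delta/\mu_l})$ in expectation. During that search, the policy pays for $l$ and for the missing features below $l$. Hence, as $\delta\to0$,

$$\mathrm{OPT}_k\le\sum_l\mu_l\beta_l\Big(1+\sum_{n<l}\beta_n\Big)+o(1). \tag{11}$$

Now take any fixed order. Let $x_n$ be the total duration of the dedicated reports for $n$ that it completes by time $t$. Its expected number $R'(t)$ of missing features satisfies

$$R'(t)\ge\sum_n\beta_n^\rho\,e^{-x_n/\mu_n},\qquad\sum_nx_n\le t. \tag{12}$$

**The first bound.** For $z\in[1,N]$, set

$$\beta_n=\big(z(z+n-1)\big)^{-1/2},\qquad\mu_n=\beta_n^\rho,\qquad M=\sum_n\mu_n.$$

Jensen's inequality in (12) gives $R'(t)\ge Me^{-t/M}$. Thus $\mathrm{FIX}_m\ge M^2(1-e^{-T/M})$.

We have $\beta_l\le1/z$. Also $\beta_n\le(zn)^{-1/2}$, which implies $\beta_l\sum_{n<l}\beta_n\le2/z$. So (11) gives $\mathrm{OPT}_k\le3M/z+o(1)$. Letting $\delta\to0$ and then $T\to\infty$, we get

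$$\gamma\ge\frac{zM}3\ge\frac{z^{1-\rho/2}}3\int_z^{z+N}x^{-\rho/2}\,dx\ge\frac23\int_z^{\sqrt{zN}}y^{1-\rho}\,dy,$$

where $y=\sqrt{zx}$. Let $I=Z_\rho(N)-1$ and $\theta=2-\rho$. We choose $z$ so that the last integral is at least $I/4$.

- If $\theta\le0$, take $z=1$. In the variable $\ln y$ the integrand is nonincreasing, so the integral is at least $I/2$.
- If $\theta>0$ and $N^\theta\le4$, take $z=1$. The integral equals $I/(N^{\theta/2}+1)\ge I/3$.
- If $N^\theta>4$, take $z^\theta=N^\theta/4$. The integral equals $N^\theta/(4\theta)\ge I/4$.

Hence $\gamma\ge I/6$. A single type that always contains every feature shows that $\gamma\ge1$. Together these give $7\gamma\ge1+I$.

**The second bound.** Set $\beta_n=1$, $\mu_n=n^{-2}$, and $T=2$. The summaries are now empty and can be dropped. By (11), $\mathrm{OPT}_k\le1+\ln N+o(1)$. By (12), for every $v>0$,

$$R'(t)+v^2t\ge\sum_n\min_{x\ge0}\big(e^{-n^2x}+v^2x\big)=\sum_n\psi(n/v),$$

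where $\psi(y)=1$ for $y\le1$ and $\psi(y)=(1+2\ln y)/y^2$ for $y\ge1$. This function is nonincreasing, and $\int_y^\infty\psi=(3+2\ln y)/y$ for $y\ge1$. For $1\le v\le N$, it follows that

$$\sum_n\psi(n/v)\ge\int_1^N\psi(x/v)\,dx=4v-1-\frac{v^2}N\Big(3+2\ln\frac Nv\Big).$$

Take $v=2/t$ and integrate over $t\in[2/N,2]$. Then

$$\mathrm{FIX}_m\ge\int_1^N\Big[\frac4v-\frac2{v^2}-\frac2N\Big(3+2\ln\frac Nv\Big)\Big]dv\ge4\ln N-12.\qquad\square$$

Theorems 1 and 2 give $\gamma(N,k,m)=\Theta(Z_\rho(N))$ with absolute constants. In particular, the ratio stays bounded as $N$ grows if and only if $\rho>2$.

**Corollary 1.** *If both sides have unlimited copies, the supremum of $\mathrm{FIX}/\mathrm{OPT}$ over all instances is exactly 4. The same is true of $\mathrm{FOG}/\mathrm{OPT}$. Both statements hold in the additive and in the submodular model.*

*Proof.* No type is exhausted, so $Y(s)=O(s)$. Inequality (2) then gives $R(t)\le U(s)+s\,g(t)$. With $s=t/2$, Lemma 1 yields $\mathrm{FOG}\le2\,\mathrm{OPT}+\mathrm{FOG}/2$. For the lower bound, the second instance in Theorem 2 and its analysis do not depend on the number of copies. □

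### 4.4 Submodular Progress

The proof of Theorem 1 uses the fact that $\rho$-fold repetition raises each miss probability to the power $\rho$. That fact is unavailable for a general submodular function, for example when some features can be deduced from combinations of others. Three copies suffice nonetheless.

**Theorem 3.** *In the submodular model, let $h=\lfloor\rho\rfloor$.*

*(a) If $h\ge3$, then*

$$\mathrm{FOG}_m\le4\Big(1+\frac9{\sqrt{h-2}}\Big)^2\mathrm{OPT}_k.$$

*(b) If $f$ is integer-valued, then $\mathrm{FOG}_m\le32Q\,\mathrm{OPT}_k$. If also $h\ge2$, then $\mathrm{FOG}_m\le8\big(2\lceil\log_24Q\rceil+1\big)^2\,\mathrm{OPT}_k$.*

By Theorem 2, the number three in (a) cannot be lowered to two, the limit 4 is optimal, and the bound $32Q$ has the right order at $\rho=1$. The proof repeatedly exchanges the roles of two runs as it moves from one time scale to the next. It is given in Appendix A.

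## 5 EXAMPLES

The following two examples show that the conclusions depend on the cost model. In both, processing continues until every feature is registered.

### 5.1 Impact of Skipping Registered Features

Suppose that a report costs $c_j$ however many features remain. This is stochastic set cover. Take a summary type of negligible cost that misses each feature independently with probability $N^{-1/m}$. Give each feature one unit-cost type that always contains that feature alone.

An adaptive policy with $k$ summaries pays $N^{1-1/\rho}$ in expectation, apart from the summaries. For a fixed order, rank the features by the first appearance of their own types. Each feature is missed by all $m$ summaries with probability $1/N$. With probability at least $1-e^{-1/2}>1/3$, this happens to one of the last $\lceil N/2\rceil$ features, and the cost is then at least $N/2$.

The ratio is therefore at least $N^{1/\rho}/6$, which is unbounded for every fixed $\rho$.

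### 5.2 Impact of Unrelated Costs

Now allow an arbitrary matrix $[\alpha_{i,j}]$, with two features and types 0, 1, and 2. For $j=1,2$, type $j$ always contains exactly feature $j$. Type 0 contains feature 2 with probability $1-\varepsilon^{1/k}$, and never contains feature 1. Let $\alpha_{1,2}=1$ and $\alpha_{2,1}=\varepsilon^{-\rho}$, and let the other costs be negligible.

An adaptive policy reads its reports of type 0, then type 2 if needed, and finally type 1. It pays essentially $\varepsilon$. A fixed order that reaches type 2 before type 1 pays at least 1. Any other fixed order pays at least $\varepsilon^\rho\varepsilon^{-\rho}=1$. So the ratio is unbounded for every $\rho$.

Approximate product form is enough, however. If $w_ic_j\le\alpha_{i,j}\le Cw_ic_j$, the cost of every policy changes by a factor of at most $C$, and so do the upper bounds.

## 6 RELATED WORKS

The closest earlier work is that of Goemans and Vondrák [9] on stochastic set cover. They showed that its adaptivity gap is $\Theta(\log N)$ when items can be repeated without limit, and $\Omega(N)$ when they cannot be repeated. Our combination of a nearly complete report with dedicated reports follows their lower bound. We treat the min-sum cost and the whole range between these two extremes, which is where the threshold lies.

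Agarwal, Assadi, and Khanna [1] and Ghuge, Gupta, and Nagarajan [8] study a different resource for stochastic submodular cover, namely the number of adaptive rounds. Sampling independent solutions and using diminishing returns to limit the number of samples comes from their work. Lemmas 3 and 5 below are in that spirit.

For deterministic reports, cost (1) is that of min-sum or pipelined set cover [7, 11]. Greedy is a 4-approximation, and a better constant is NP-hard to achieve [7]. The guarantee extends to submodular functions [13]. Golovin and Krause [10] prove its adaptive counterpart, and exhibit large adaptivity gaps for correlated items. The upper bound in Corollary 1 is essentially this classical argument; the main work here is in handling exhausted types. Our factor-4 instance combines the inverse-square scaling used for min-sum set cover [4, 7] with the dedicated random sets of Asadpour and Nazerzadeh [2]. They showed that the adaptivity gap for maximizing stochastic coverage under a cardinality constraint is $e/(e-1)$.

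Measuring a sophisticated method by the extra resources that a simple one needs is familiar from Bulow and Klemperer [6]. Independent copies play this role in the competition complexity of prophet inequalities [3, 5], where online stopping is compared with hindsight. We are not aware of an earlier bound of this kind for fixed orders against adaptive covering policies.

## 7 CONCLUSIONS

When only missing features are charged, three independent reports of each type bring FOG within a constant factor of every adaptive policy that has one. Two are not enough for any fixed order. With unlimited copies, re-ordering is worth at most a factor of 4, and this is tight. These worst-case results do not predict the measurements in [12], which use an early-exit rule and charge FOG for all features.

Three points remain open. The exact additive ratio at $\rho=3$ lies between 4 and 16. For general integer-valued submodular functions, the ratio at $\rho=2$ lies between $\Omega(\log Q)$ and $O(\log^2Q)$. Finally, we do not know whether the submodular ratio is bounded for $2<\rho<3$.

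## APPENDIX

## A PROOF OF THEOREM 3

Fix $t>0$, and write $G=G(t)$, $R=R(t)$, and $g=g(t)$. FOG has completed $m\ge hk$ copies of every exhausted type. For $l=1,\dots,h$, let run $l$ use the $l$th block of $k$ of these copies, together with fresh reports of the open types. The runs are independent and identically distributed, and

$$H^1\cup\dots\cup H^h\subseteq G.$$

Superscripts identify the run. All other runs below use entirely fresh records.

### A.1 Sampling and Exchange

**Lemma 3.** *If $V_1,\dots,V_K$ are i.i.d. random sets independent of $B$, then*

$$\mathbb Ef(V_K\mid B\cup V_1\cup\dots\cup V_{K-1})\le\mathbb E\,r(B)/K.$$

*Proof.* Add the sets to $B$ one at a time. The $K$ expected increments are nonincreasing, by submodularity and identical distribution. Their sum is at most $\mathbb E\,r(B)$. □

Fix times $s_0\ge s_1\ge\dots\ge s_L>0$. A **batch** $W$ is the union, over $0\le n<L$, of $2^n-1$ copies of $O(s_n)$, each taken from its own fresh run. Submodularity and (2) give

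$$\mathbb Ef(W\mid G)\le g\sum_{n<L}(2^n-1)s_n. \tag{13}$$

Put $B_1=\varnothing$. For $2\le l\le h$, put $B_l=B_{l-1}\cup H^l\cup W^l$, where the $W^l$ are independent batches. Define

$$\varphi_l(n)=\mathbb E\,r\big(Y^1(s_n)\cup B_l\big).$$

By monotonicity, $\varphi_l(n)\le U(s_n)$.

**Lemma 4.** *For $2\le l\le h$ and $0\le n<L$,*

$$\varphi_l(n+1)\le\varphi_l(n)+2^{-n}\varphi_{l-1}(n+1).$$

*Proof.* Let $C=Y^1(s_{n+1})\cup B_l$. Then

$$r(C)=r\big(C\cup O^l(s_n)\big)+f\big(O^l(s_n)\mid C\big).$$

The set in the first term contains $Y^l(s_n)\cup H^1\cup B_{l-1}\cup W^l$. Neither $B_{l-1}$ nor $W^l$ involves run 1 or run $l$. Exchanging these two runs shows that this union is distributed as $Y^1(s_n)\cup B_l$. The first term therefore has expectation at most $\varphi_l(n)$.

For the second term, note that $C$ contains $B=Y^1(s_{n+1})\cup B_{l-1}$. It also contains the $2^n-1$ copies of $O(s_n)$ in $W^l$. These copies and $O^l(s_n)$ form $2^n$ i.i.d. sets independent of $B$. By submodularity and Lemma 3, the second term has expectation at most $2^{-n}\,\mathbb E\,r(B)=2^{-n}\varphi_{l-1}(n+1)$. □

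If $h\ge2$, summing Lemma 4 with $l=2$ gives

$$\varphi_2(n)\le U(s_0)+\sum_{j<n}2^{-j}U(s_{j+1}). \tag{14}$$

If $h\ge3$, summing it with $l=3$ and substituting (14) gives

$$\varphi_3(L)\le U(s_0)+\sum_{n<L}2^{-n}\varphi_2(n+1)\le3U(s_0)+2\sum_{j<L}4^{-j}U(s_{j+1}). \tag{15}$$

The third copy has thus improved the weights from $2^{-j}$ to $4^{-j}$, while the batch sizes still grow as $2^j$.

### A.2 Three or More Copies

Take $s_n=\sigma3^{-n}$, with $L$ so large that $s_L<\min_jc_j$. Then $Y^1(s_L)=H^1$. Let $W=W^2\cup W^3$. Since $\sum_{n\ge0}(2^n-1)3^{-n}=3/2$, inequality (13) gives $\mathbb Ef(W\mid G)\le3\sigma g$.

Take one more fresh run, numbered 0. Add $W\cup O^0(s)$ to $G$, and then add $H^0$. Monotonicity and submodularity give

$$r(G)\le f\big(W\cup O^0(s)\mid G\big)+f\big(H^0\mid H^1\cup\dots\cup H^h\cup W\big)+r\big(Y^0(s)\big).$$

Apply Lemma 3 to the middle term, with $B=H^1\cup H^2\cup H^3\cup W$ and the $h-2$ sets $H^4,\dots,H^h,H^0$. Since $\mathbb E\,r(B)=\varphi_3(L)$, inequalities (2) and (15) yield

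$$R(t)\le(s+3\sigma)\,g(t)+U(s)+\frac1{h-2}\Big(3U(\sigma)+2\sum_{j\ge0}4^{-j}U(\sigma3^{-j-1})\Big).$$

Set

$$\zeta=\frac9{\sqrt{h-2}},\qquad\kappa=\frac1{2(1+\zeta)},\qquad s=\kappa t,\qquad\sigma=\frac{\zeta\kappa t}3.$$

Integrate over $t$, using Lemma 1 and $3+2\sum_{j\ge0}4^{-j}3^{j+1}=27$. We obtain

$$\mathrm{FOG}_m\le(1+\zeta)\kappa\,\mathrm{FOG}_m+\Big(1+\frac{81}{(h-2)\zeta}\Big)\frac{\mathrm{OPT}_k}\kappa=\frac12\mathrm{FOG}_m+2(1+\zeta)^2\,\mathrm{OPT}_k.$$

This proves part (a).

### A.3 One or Two Copies

**Lemma 5.** *If $f$ is integer-valued and $s>0$, then*

$$R\le2\,\mathbb E\,r\big(G\cup O^1(s)\big)+4Qs\,g.$$

*Proof.* Build a fixed list of fresh reports of open types, with repetitions allowed, and let $V$ be the union of their outcomes. Keep appending reports as long as some open type $j$ has $\mathbb Ef(X_j\mid V)>c_j/(2s)$, choosing such a type each time. The total expected gain is at most $Q$. The construction therefore stops with total duration at most $2Qs$. By submodularity, $\mathbb Ef(V\mid G)\le2Qs\,g$.

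We always have $f(O^1(s)\mid G)\le f(V\mid G)+f(O^1(s)\mid V)$. By integrality, the left side vanishes unless $r(G)\ge1$. Hence

$$f\big(O^1(s)\mid G\big)\le f(V\mid G)+r(G)\,f\big(O^1(s)\mid V\big).$$

Condition on all of FOG's outcomes. This fixes $G$ and run 1's reports of exhausted types. It does not affect $V$ or run 1's reports of open types. By Lemma 2 and the stopping rule, the conditional expectation of $f(O^1(s)\mid V)$ is at most $1/2$. Therefore

$$R-\mathbb E\,r\big(G\cup O^1(s)\big)\le2Qs\,g+R/2,$$

which rearranges to the claim. □

Since $G\cup O^1(s)\supseteq Y^1(s)$, Lemma 5 gives $R(t)\le2U(s)+4Qs\,g(t)$. Taking $s=t/(8Q)$ and applying Lemma 1 proves $\mathrm{FOG}_m\le32Q\,\mathrm{OPT}_k$.

If $h\ge2$, take $s_n=\sigma2^{-n}$ and $L=\lceil\log_24Q\rceil$. The set $G\cup O^1(s_L)\cup W^2$ contains $Y^1(s_L)\cup B_2$. Submodularity and (13) therefore give

$$\mathbb E\,r\big(G\cup O^1(s_L)\big)\le\varphi_2(L)+L\sigma g.$$

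Apply Lemma 5 with $s=s_L$, and use (14) and $4Qs_L\le\sigma$. This gives

$$R(t)\le(2L+1)\,\sigma\,g(t)+2U(\sigma)+2\sum_{j<L}2^{-j}U(\sigma2^{-j-1}).$$

With $\sigma=\kappa t$, Lemma 1 yields

$$\mathrm{FOG}_m\le(2L+1)\big(\kappa\,\mathrm{FOG}_m+2\,\mathrm{OPT}_k/\kappa\big).$$

The choice $\kappa=1/(4L+2)$ proves part (b). □
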